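# A DIJKSTRA-BASED ONLINE ALGORITHM FOR REAL EDGE LENGTHS WITH SUBQUADRATIC AMORTIZED TIME PER STAR

Claude

*Autonomous unpublished manuscript*

**Abstract** When the edges incident to one vertex (a *star*) are shortened, one run of Dijkstra's method restores a feasible potential or finds a negative cycle. This step underlies the algorithms of Fujishige and of Nakayama and Anazawa, and it costs $\Theta(n^2)$ in a dense network with $n$ vertices. The recent fast algorithms for real lengths need all the stars in advance. We show that one run per star can also be beaten when the stars arrive online. Our randomized algorithm accepts arbitrary real lengths, and after each star it outputs a correct feasible potential or a negative cycle. For any $k$ stars chosen independently of its random bits, its expected total time is $\tilde O(kn^2/\min\{k,n\}^{1/106})$. In particular, a network revealed vertex by vertex is processed in truly subcubic time. The gain over Dijkstra's method is confined to networks with nearly $n^2$ edges.

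**Keywords:** Combinatorial optimization, online algorithm, negative cycle, feasible potential, Dijkstra's method

## 1. Introduction

We study the online form of the shortest path problem with edges of negative length. We first state the problem and the result, then review earlier work and fix our notation.

A *network* is a digraph on a vertex set $V$, $|V|=n$, with real edge lengths $l$. It is *conservative* if it has no negative cycle. A *potential* $\pi:V\to\mathbb R$ is *feasible* if the *reduced length* $l_\pi(e):=l(e)+\pi(i)-\pi(j)$ is nonnegative for every edge $e=(i,j)$. A *star update* at a vertex $y$ inserts or shortens any number of edges incident to $y$.

**Online star problem.** A conservative network and a feasible potential are given, and star updates arrive one at a time. After each update, and before seeing the next, output a feasible potential, or output a negative cycle and stop.

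Equivalently, we must maintain a solution of a system of difference constraints while constraints involving one variable at a time are added. We count an arithmetic operation or a comparison of reals as one step, and $\tilde O$ hides powers of $\log n$.

**Theorem 1.1.** There is a randomized algorithm for the online star problem whose answers are always correct. For every sequence of $k$ updates chosen independently of its random bits, its expected total time is
$$\tilde O\!\left(\frac{k\,n^2}{\min\{k,n\}^{1/106}}\right).$$

Fujishige [7] showed that a shortened star can be treated by Dijkstra's method when distances are available as prior information. Nakayama and Anazawa [14] dispensed with that information and carried only a potential from star to star. They obtained an $O(n_0S(m,n))$ algorithm, where $n_0$ is the number of vertices incident to negative edges and $S(m,n)$ is the cost of Dijkstra's method with $m$ edges. They asked for an acceleration by a good order of the stars, and for a version that finds negative cycles. For dense networks, Theorem 1.1 gives both the acceleration and the cycles, even when the order is imposed. Difference constraints have likewise been solved incrementally with one Dijkstra run per update [16]. To our knowledge, no amortized bound $O(n^{2-c})$ per star, with $c>0$, was known for real lengths.

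The offline problem has changed greatly since [14]. Fineman [5] broke the $O(mn)$ bound for real lengths. Time $n^{2+o(1)}$ was reached in [11, 12], and Hair, Li, Li, and Zhang [9] reached $m^{1+o(1)}$. We do not improve these bounds, but they give no answers for the intermediate networks of an unknown sequence. Online, the algorithm of Chen et al. [2] detects the first negative cycle in almost linear total time when the lengths are polynomially bounded integers. Its time depends on the size of the numbers. With real lengths, every update may work at a new numerical scale, and this is our main difficulty.

It matters that we maintain a potential, as in [14], and not distances, as in [7]. Take a bipartite graph with edges of length zero directed from left to right. In round $a=1,\dots,n$, give length $n-a$ to the edges from a source to a chosen left set, and from a chosen right set to a sink. The source–sink distance is $2(n-a)$ exactly when an edge joins the two sets. So, under the online matrix–vector conjecture [10], reporting this one distance over $2n$ star updates needs $n^{3-o(1)}$ time on a word RAM.

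Our algorithm replaces almost all edges by a few *bundles*, each giving lower bounds of the form $\alpha(i)+\beta(j)$ on lengths. While these bounds are good enough, an update needs only truncated Dijkstra searches. When they fail, we take a gradient step and change the bundles. Many failures force many edges to lie on short cycles. Finally, a counting argument bounds the number of scales at which this can happen, independently of the lengths.

Several tools are borrowed: two-way search as in incremental cycle detection [8], size estimation by sampling [3], vertex covers by peeling [15], parametric search [13], distance estimates through sampled vertices [17], and online gradient descent [18]. Refining a partition until few tests refute it follows the spirit of weak regularity [6]. The round-trip distance used below comes from [4], and the elementary facts on potentials are in [1].

In a conservative network, $d(u,v)$ is the distance from $u$ to $v$, and $\rho(u,v):=d(u,v)+d(v,u)\in[0,\infty]$. Pointwise minima, pointwise maxima, and convex combinations of feasible potentials are feasible. For feasible $\pi,\pi'$ we have
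$$|(\pi-\pi')(u)-(\pi-\pi')(v)|\le\rho(u,v).\tag{1}$$
We regard shortening an edge as adding a parallel edge, so the length of an edge never changes. A potential feasible at some time is feasible at all earlier times.

Section 2 shows how to process updates with given bundles. Section 3 describes how the bundles are chosen, and Section 4 proves Theorem 1.1.

## 2. An Approach That Uses Bundles of Edges

### 2.1. One Dijkstra run for one star

The following is essentially the step of [7, 14].

**Lemma 2.1.** Given a potential $\pi$ feasible for all edges not incident to $y$, one Dijkstra run yields a feasible potential or a negative cycle.

*Proof.* Ignore the edges entering $y$. Only edges leaving $y$ can now have negative reduced length, so Dijkstra's method finds the distances $d'(v)$ from $y$. If $d'(u)+l(e)<0$ for an edge $e=(u,y)$, we have a negative cycle. Otherwise $\min\{\pi+C,d'\}$ is feasible for a sufficiently large constant $C$. □

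### 2.2. Bundles and alarms

Fix an integer $t\ge1$ and a number $\varepsilon$ with $1/n\le\varepsilon<1$.

**Definition 2.1.** A *bundle* $g$ consists of sets $I_g,J_g\subseteq V$ and functions $\alpha_g:I_g\to\mathbb R$ and $\beta_g:J_g\to\mathbb R$. A *cover* is a family of bundles with a division of the edges into *explicit*, *covered*, and *redundant* ones, such that (i) and (ii) hold.

- (i) Each covered edge $e=(i,j)$ is assigned to one bundle $g$ with $i\in I_g$, $j\in J_g$, and $l(e)\ge\alpha_g(i)+\beta_g(j)$.
- (ii) A potential feasible for the explicit and covered edges is feasible for all edges.

**Definition 2.2.** An *alarm* is a nonempty set $A$ of bundles together with, for each $g\in A$, a probability vector on $I_g$ and one on $J_g$. It is *valid* if all entries of these vectors are at most $1/t$ and the following holds. There are jointly distributed random vertices $i_g,j_g$ $(g\in A)$ with these marginals such that, with probability at least $1-\varepsilon$, every currently feasible $\pi$ satisfies
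$$\sum_{g\in A}\bigl(\pi(j_g)-\pi(i_g)-\alpha_g(i_g)-\beta_g(j_g)\bigr)>0.\tag{2}$$

**Proposition 2.1.** Suppose we are given a feasible potential and a cover with $m'$ explicit edges and at most $\Gamma\le n$ bundles. After $\tilde O(\Gamma^4\varepsilon^{-2}n^2)$ preparation time, a procedure correctly answers up to $K\le n$ star updates in $\tilde O(m'+\Gamma tn+Kn)$ time each. It may stop with an alarm, either after the preparation or after answering an update with a potential. An update ending in an alarm or a negative cycle costs $O(n^2)$ more. The probability of an invalid alarm is at most $n^{-20}$.

The rest of this section proves the proposition.

### 2.3. Making a minimum robust

We want the distance between two bundles to be witnessed by many different pairs of vertices.

**Lemma 2.2.** Let $C$ be a matrix over $\mathbb R\cup\{\infty\}$ with at most $n$ rows and $n$ columns. Suppose that the column minima over any set of rows, and the row minima over any set of columns, can be found in $O(n^2)$ time. Let $n^{-3}\le\xi\le1/4$. In $\tilde O(n^2/\xi^2)$ time we can delete $O(t\log n)$ rows and columns so that, with probability at least $1-n^{-22}$, one of the following holds.

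- (i) No finite entry remains.
- (ii) We also obtain probability vectors on the original rows and columns, with entries at most $1/t$. They have a coupling $(j,i)$ under which, with probability at least $1-4\xi$, the entry $C(j,i)$ is at most every remaining entry.

*Proof.* For a threshold $x<\infty$, consider the bipartite graph of entries at most $x$. Its degrees, and those of any induced subgraph, can be estimated within a factor $1\pm\xi$ by $\tilde O(\xi^{-2})$ computations of minima. Indeed, a vertex of degree $D$ has no neighbor in a sample of rate $q$ with probability $(1-q)^D$. If $D\ge1$, this probability is bounded away from $0$ and $1$ for some $q\in\{1/2,1/4,\dots\}$ with $q\ge 1/(4n)$. Thus $O(\xi^{-2}\log n)$ samples at each rate suffice, by Chernoff's bound.

Define Test$(x)$ as follows. For $a=\lceil\log_2n\rceil,\dots,0,-1$, estimate the degrees in the remaining graph with fresh samples. If at least $32t$ vertices have estimate at least $2^a$, *halt*. Otherwise delete those vertices and continue.

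We use the same random bits for all $x$. There are at most $n^2+1$ threshold graphs, so with the required probability all estimates are accurate for all $x$.

If the test never halts, it deletes $O(t\log n)$ vertices and leaves no edge. If it halts at $a$, all remaining degrees are at most $2^{a+2}$, and at least $8t\,2^a$ edges remain. The ends of a uniformly random remaining edge then have distributions with entries at most $1/(2t)$. The normalized degree estimates have entries at most $1/t$, and each is within total variation distance $2\xi$ of the corresponding distribution. Hence they have a coupling with $C(j,i)\le x$ with probability at least $1-4\xi$.

We choose the threshold by parametric search. Maintain $x_0<x_1$, initially $-\infty$ and $\infty$, such that Test$(x_0)$ does not halt, and either $x_1=\infty$ or Test$(x_1)$ halts. Simulate the test for an unspecified $x\in[x_0,x_1)$. It compares entries with $x$ in $O(\log n)$ batches. For each batch, bisect among the compared entries, using $O(\log n)$ actual tests, until none lies strictly between $x_0$ and $x_1$.

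At the end, all $x\in[x_0,x_1)$ give the same run as $x_0$. We make the deletions of that run, after which every entry is at least $x_1$. If $x_1=\infty$ we have (i). Otherwise Test$(x_1)$ gives (ii). □

### 2.4. Proof of Proposition 2.1

In the following routine, $d$ refers to the network at the time of the preparation.

**Prepare**

**(S1)** For every ordered pair $(g,g')$ of bundles, including $g=g'$, apply Lemma 2.2 with $\xi:=\varepsilon/(4\Gamma)$ to
$$C(j,i):=\beta_g(j)+d(j,i)+\alpha_{g'}(i)\qquad(j\in J_g,\ i\in I_{g'}).$$
Each computation of minima is one Dijkstra run. Afterwards, remove all deleted rows and columns from their bundles. Covered edges that lose an end become explicit.

**(S2)** Compute exactly the least remaining entry $D(g,g')$ of each matrix. Let $\mathcal S$ be the network on the bundles with lengths $D$, including loops and omitting infinite lengths. By the Bellman–Ford method, find a feasible potential $\chi$ of $\mathcal S$. If there is a negative cycle instead, raise an alarm as described below.

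**(S3)** Form an *auxiliary network* $\mathcal A$ on $V$ and the bundles. It has the explicit edges, edges $(i,g)$ of length $\alpha_g(i)$, and edges $(g,j)$ of length $\beta_g(j)$. With $\pi$ the given potential and $C_0$ large, put $\psi_0(g):=\chi(g)$ and
$$\psi_0(v):=\min\Bigl\{\pi(v)+C_0,\ \min_{g,\ j\in J_g}\bigl(\chi(g)+\beta_g(j)+d(j,v)\bigr)\Bigr\}.$$

Since $\chi(g')\le\chi(g)+D(g,g')$, the potential $\psi_0$ is feasible for $\mathcal A$. Step (S1) dominates the time.

**Truncated searches.** We represent an update at $y$ by a new vertex $\tau$. It carries the new edges in place of $y$, and it is joined to $y$ in both directions by edges of length zero. The feasible potentials of this enlarged network are exactly those of the current network, extended by $\pi(\tau)=\pi(y)$.

For the search, introduce a vertex $(g,i)$ for each $g$ and $i\in I_g$. It is entered from $i$ by an edge of length $\alpha_g(i)$. For each edge $e=(i,j)$ covered by $g$, it has an edge to $j$ of length $l(e)-\alpha_g(i)$. Giving it the potential $\psi_0(g)$ makes these reduced lengths nonnegative.

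Run Dijkstra's method from $\tau$ on these edges, the explicit edges, and the edges leaving $\tau$. For each $g$, scan the edges leaving only the first $t$ settled vertices $(g,i)$. These vertices share one potential, so they are settled in order of their unreduced labels. Let $F^+(\tau,g)$ be the label of the $t$-th one, or $\infty$ if there are fewer. Let $d^+_\tau(v)$ be the label of $v\in V$. The search takes $\tilde O(m'+\Gamma tn)$ time and has the following properties.

- (a) A finite $d^+_\tau(v)$ is the length of a walk from $\tau$ to $v$. Also, $d^+_\tau(v)\le l(e)$ for each edge $e=(\tau,v)$.
- (b) Each explicit edge $e=(i,j)$ satisfies $d^+_\tau(j)\le d^+_\tau(i)+l(e)$. Each edge covered by $g$ satisfies this inequality or $d^+_\tau(i)+\alpha_g(i)\ge F^+(\tau,g)$.
- (c) If $F^+(\tau,g)<\infty$, we know $t$ vertices $i\in I_g$ with $d^+_\tau(i)+\alpha_g(i)\le F^+(\tau,g)$.

A symmetric backward search gives $d^-_\tau(v)$ and $F^-(g,\tau)$.

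Now add $\tau$ to $\mathcal S$, with edges $(\tau,g)$ of length $F^+(\tau,g)$ and $(g,\tau)$ of length $F^-(g,\tau)$. Any two added vertices $\tau',\tau''$, possibly equal, are joined by an edge $(\tau',\tau'')$ of length $\min_v(d^+_{\tau'}(v)+d^-_{\tau''}(v))$. The new edges are found in $O(Kn)$ time. They form a star of $\mathcal S$, to which we apply Lemma 2.1 in $O((K+\Gamma)^2)$ time.

**Case 1: we obtain a feasible potential $\chi$ of $\mathcal S$.** With $C_0$ large, one Dijkstra run in $\mathcal A$ gives the feasible potential
$$\psi:=\min\bigl\{\psi_0+C_0,\ \min_g(\chi(g)+d_{\mathcal A}(g,\cdot))\bigr\}.$$
A path of $\mathcal A$ from $g$ to $g'$ through no other bundle has length at least $D(g,g')$. Hence $\psi(g)=\chi(g)$ for all $g$. Put
$$\overline\pi(v):=\min_\tau(\chi(\tau)+d^+_\tau(v)),\qquad \underline\pi(v):=\max_\tau(\chi(\tau)-d^-_\tau(v)).$$
The edges between added vertices ensure $\underline\pi\le\overline\pi$. We output
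$$\pi:=\max\{\underline\pi,\min\{\overline\pi,\psi\}\}=\min\{\overline\pi,\max\{\underline\pi,\psi\}\}.$$

Set $\pi(\tau):=\chi(\tau)$. By (a), $\pi$ is feasible for the edges at the added vertices. By (b), each of $\overline\pi,\underline\pi,\psi$ satisfies the inequality of every explicit edge, and so does $\pi$.

Let $e=(i,j)$ be covered by $g$. By (b) and its backward version,
$$\begin{aligned}
&\overline\pi(j)\le\overline\pi(i)+l(e)\quad\text{or}\quad\chi(g)\le\overline\pi(i)+\alpha_g(i),\\
&\underline\pi(j)\le\underline\pi(i)+l(e)\quad\text{or}\quad\underline\pi(j)\le\chi(g)+\beta_g(j).
\end{aligned}$$
We also have $\chi(g)\le\psi(i)+\alpha_g(i)$ and $\psi(j)\le\chi(g)+\beta_g(j)$. The first line gives
$$\min\{\overline\pi,\psi\}(j)\le\min\{\overline\pi,\psi\}(i)+l(e)\le\pi(i)+l(e).$$
The second gives $\underline\pi(j)\le\max\{\underline\pi,\psi\}(i)+l(e)$. The two lines and $\underline\pi\le\overline\pi$ give $\underline\pi(j)\le\overline\pi(i)+l(e)$. Thus $\underline\pi(j)\le\pi(i)+l(e)$, and so $\pi(j)\le\pi(i)+l(e)$. By Definition 2.1(ii), $\pi$ is feasible. This argument does not depend on the success of Lemma 2.2.

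**Case 2: we obtain a negative cycle of $\mathcal S$.** Answer the update by applying Lemma 2.1 to the actual network. If that network is still conservative, the cycle of $\mathcal S$ contains a bundle, by (a), and we raise an alarm.

**The alarm.** Here and in (S2), let $A$ be the set of bundles on the simple negative cycle. Cut the cycle into segments, each leading from a bundle $g$ to the next bundle $g'$.

If a segment is a single edge, take the distributions of $j_g$ and $i_{g'}$, and their coupling, from Lemma 2.2(ii). Otherwise take the uniform distributions on the sets of $t$ vertices given by (c) and its backward version. In both cases, with probability at least $1-4\xi$, the current value of $\beta_g(j_g)+d(j_g,i_{g'})+\alpha_{g'}(i_{g'})$ is at most the length of the segment.

With probability at least $1-\varepsilon$ this holds for all segments. Summing, and using $\pi(i_{g'})-\pi(j_g)\le d(j_g,i_{g'})$, gives (2). So the alarm is valid unless one of at most $n^2$ applications of Lemma 2.2 failed. □

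## 3. Choosing the Bundles

### 3.1. Parameters and phases

Let $r$ be an integer with $1\le r\le\lceil n^{1/106}\rceil$, and put
$$s=K:=\lfloor n/r\rfloor,\qquad W:=n^2/r,\qquad P:=4r^2,\qquad\varepsilon:=\frac1{2^{22}rP^2},$$
$$\Gamma:=3P/\varepsilon,\qquad\Lambda:=\Gamma/\varepsilon,\qquad t:=\lfloor n/(r\Gamma^2)\rfloor.$$
We may assume that $n$ exceeds an absolute constant. Then $\varepsilon=\Theta(r^{-5})$, $\Gamma=\Theta(r^7)$, and $t=\Theta(nr^{-15})$. We will use
$$\Gamma t^2\le W,\qquad nt/\varepsilon\le\varepsilon W.\tag{3}$$

The updates are divided into *phases* of $K$ updates. Let $E_0$ be the edge set at the start of a phase, keeping only a shortest edge among parallel ones. At that time we draw a sample $H$ of $\lceil100rP\ln n\rceil$ independent uniform vertices. For the current network, define
$$\tilde\rho(u,v):=\min_{x\in H}\bigl(\rho(u,x)+\rho(x,v)\bigr)\ \ge\ \rho(u,v).$$
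This function is computable in $O(|H|n^2)$ time, and it never increases during the phase.

**Lemma 3.1.** With probability at least $1-n^{-10}$, in every conservative network of the phase, at most $W/(8P)$ ordered pairs satisfy $\tilde\rho>3\rho$.

*Proof.* By a union bound, for every such network and every $u$, the sample contains one of the $\lceil n/(8rP)\rceil$ vertices nearest to $u$ under $\rho$. Call it $x$. Whenever $\rho(u,v)\ge\rho(u,x)$, the triangle inequality gives $\tilde\rho(u,v)\le3\rho(u,v)$. This leaves fewer than $n/(8rP)$ exceptions for each $u$. □

### 3.2. Pieces

A phase consists of *periods*. At the start of each period we divide most of $E_0$ into *pieces*. Given a sign $\sigma$, let $[u,v]$ denote the edge $(u,v)$ of $E_0$ if $\sigma=+1$, and the edge $(v,u)$ if $\sigma=-1$. Thus
$$l_\pi[u,v]=l[u,v]+\sigma\pi(u)-\sigma\pi(v).$$

**MakePieces**

**Input:** $E_0$, the current $\tilde\rho$, and a feasible potential $\varphi$.

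**Output:** pieces and redundant edges.

**(S1)** Set $V'\leftarrow V$. While $|V'|\ge s$, find the least $R\in[0,\infty]$ for which some $u_0\in V'$ has at least $s$ vertices $v\in V'$ with $\tilde\rho(u_0,v)\le R$. Remove $s$ such vertices from $V'$, and call them a *group* $Z$ of *radius* $R$.

**(S2)** For each group $Z$, of radius $R$, and each sign $\sigma$, do (S2.1) and (S2.2).

**(S2.1)** Consider the edges $[u,v]$ such that $u\in Z$, the vertex $v$ was still in $V'$ after the removal of $Z$, and $\tilde\rho(u,v)\ge R$. Such an edge is *redundant* if $l_\varphi[u,v]>l_\varphi[u',v]+2R$ for another such edge $[u',v]$. Otherwise it is *live*.

**(S2.2)** Set $Z'\leftarrow Z$. Call $v$ *rich* if at least $s/r$ live edges $[u,v]$ have $u\in Z'$. While there are at least $n/r$ rich vertices, choose one, $o_p$, uniformly at random, and create a piece $p$ as follows. Its sign is $\sigma$ and its radius is $R_p:=R$. Its *anchors* form the set $U_p:=\{u\in Z':[u,o_p]\text{ is live}\}$. Its edge set $E_p$ consists of all live edges $[u,v]$ with $u\in U_p$. Set $Z'\leftarrow Z'\setminus U_p$.

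A vertex is an anchor of at most two pieces, and we treat these occurrences as different anchors. For an anchor $u$ of $p$, put
$$\omega_\pi(u):=\sigma\pi(u)+l[u,o_p].$$
On $U_p$, this differs from $l_\pi[u,o_p]$ by a constant.

**Lemma 3.2.** At the start of a period, the following hold.

- (i) There are at most $P$ pieces. All but $O(n^2/r)$ edges of $E_0$ are redundant or lie in exactly one piece.
- (ii) Every $[u,v]\in E_p$ satisfies $\tilde\rho(u,v)\ge R_p$.
- (iii) If $[u,v]$ and $[u',v]$ are live for the same group and sign, then $|l_\pi[u,v]-l_\pi[u',v]|\le4R$ for every feasible $\pi$. In particular, $\omega_\pi$ varies by at most $4R_p$ on $U_p$.
- (iv) A potential feasible for all current nonredundant edges is feasible for the redundant ones.

*Proof.* There are at most $2r$ groups, and each group and sign yields at most $r$ pieces. By the minimality of $R$, each $u\in Z$ has fewer than $s$ later vertices $v$ with $\tilde\rho(u,v)<R$. Together with the edges inside groups and inside the final $V'$, this leaves $O(ns)$ edges not considered in (S2.1). When (S2.2) ends, at most $n(s/r)+(n/r)s$ live edges meet $Z'$. Summing over groups and signs proves (i). Claim (ii) holds by construction.

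Two vertices of a group satisfy $\rho\le2R$. The difference in (iii) is at most $2R$ for $\varphi$, so (1) gives (iii).

For a redundant edge $[u,v]$, a shortest path joining $u$ and $u'$ in the appropriate direction has reduced length at most $2R$. With $[u',v]$ it forms a strictly shorter walk between the ends of $[u,v]$. Hence no shortest path uses a redundant edge, which gives (iv). □

### 3.3. Blocks and the cover

Different pieces may work at very different scales. During a phase we keep a set $\Theta$ of positive numbers, called *markers*, which records the scales discovered so far.

At the start of a period, sort the pieces by decreasing radius and divide them into consecutive *blocks*. Each block $B$ receives a number $\theta_B$, and each piece $p$ receives a *weight* $\lambda_p$. Let $R_B$ be the radius of the first piece not yet placed, and suppose $R_B>0$.

- If some marker is at most $4R_B$, let $\theta_B$ be the largest such marker. Give successive pieces the weights $\lambda_p:=\min\{1,R_p/\theta_B\}$. End the block just before the first piece whose weight would be less than $1/\Lambda$ times that of its predecessor.
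- Otherwise let $\theta_B:=0$, and put all remaining pieces of positive radius in $B$, with weight 1.

The pieces of radius zero form a last block, with $\theta_B=0$ and weights 1. By construction, for $p\in B$ and any piece $p'$ in a later block,
$$\lambda_p\ge\tfrac14\Lambda^{-P},\qquad R_p\ge\lambda_p\theta_B,\qquad R_{p'}\le\lambda_p\theta_B/\Lambda.\tag{4}$$

During the period, each anchor $u$ has a value $z(u)\in[-1,1]$, and each edge $e$ of a piece has a *load* $L(e)$. Both start at zero. An edge is *retired* once $L(e)\ge1$.

These data define a cover. Divide each $U_p$ into classes according to $\lfloor z(u)/\varepsilon\rfloor$. Each class $Q$ gives one bundle $g$, so there are at most $\Gamma$ bundles. For each $v$, consider the unretired edges $[u,v]\in E_p$ with $u\in Q$. If there are more than $t$ of them, call $v$ a *column* of $g$, and proceed as follows.

- Let $N_g(v)$ consist of the $t$ anchors $u$ of these edges with the smallest values of $l[u,v]-l[u,o_p]$.
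- Let $b_g(v)$ be the largest of those $t$ values.
- Let $g$ cover the considered edges with $u\notin N_g(v)$. They satisfy $l[u,v]\ge l[u,o_p]+b_g(v)$.

For $\sigma=+1$, take $I_g:=Q$ with $\alpha_g(u):=l[u,o_p]$, and let $J_g$ be the set of columns, with $\beta_g:=b_g$. For $\sigma=-1$, exchange the two sides. Every edge that is neither covered nor redundant is explicit, including all edges added so far in the phase. By Lemma 3.2(iv), this is a cover.

### 3.4. The algorithm

Consider an alarm and a bundle $g\in A$. Let $\mu_g$ be its probability vector on anchors, and $\nu_g$ its vector on columns. Draw $v$ from $\nu_g$, and then $u'$ uniformly from $N_g(v)$. Let $f_g$ be the distribution of the edge $[u',v]$, and $\mu'_g$ that of $u'$. For a valid alarm,
$$f_g\le1/t^2,\qquad\mu_g\le1/t,\qquad\mu'_g\le1/t.\tag{5}$$
A bundle inherits the weight and the block of its piece.

**Phase**

**Input:** a network, a feasible potential, and up to $K$ updates arriving online.

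**Output:** the answer to each update.

**(S1)** Fix $E_0$, draw $H$, and set $\Theta\leftarrow\emptyset$.

**(S2)** Start a period: make the pieces and blocks, and set $z\leftarrow0$ and $L\leftarrow0$.

**(S3)** Build the cover, and run the procedure of Proposition 2.1 on the coming updates. Stop if a negative cycle is output or the updates of the phase are exhausted. On an alarm, go to (S4).

**(S4)** Let $B$ be the first block with a bundle in $A$. We say that the alarm is *charged* to $B$. Let $A_B$ be the set of its bundles in $A$, let $\lambda_A$ be their largest weight, and put $\kappa_g:=\lambda_g/\lambda_A$. Set
$$a\leftarrow\sum_{g\in A_B}\kappa_g(\mu'_g-\mu_g),\qquad z\leftarrow z+\varepsilon t\,a,\qquad L\leftarrow L+t^2\sum_{g\in A_B}\kappa_gf_g.$$
Truncate each coordinate of $z$ to $[-1,1]$. If the total load is less than $W$, return to (S3).

**(S5)** Finish the period. Let $p$ be a piece of largest total load, and $B$ its block. Let $\rho_0$ be the $\lceil W/(4P)\rceil$-th smallest current value of $\tilde\rho(u,v)$ over $[u,v]\in E_p$. Put $\theta':=4\rho_0/\lambda_p$. If $\theta_B<\theta'<\infty$, replace the marker $\theta_B$ by $\theta'$, or insert $\theta'$ when $\theta_B=0$. Return to (S2).

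If a phase exceeds $n^4$ steps, we complete it by Lemma 2.1. This multiplies its time by at most a constant.

All answers are correct by Proposition 2.1. Call a phase *good* if all its alarms are valid and the conclusion of Lemma 3.1 holds. This has probability at least $1-n^{-9}$.

In a good phase, (5) shows that an alarm adds at most 1 to the load of an edge. Retired edges receive nothing, so $L(e)<2$ always. An alarm adds between $t^2$ and $\Gamma t^2$ to the total load. Hence a period has at most $W/t^2+1$ alarms, and its total load is at most $2W$ by (3).

## 4. Analysis of the Algorithm

### 4.1. Preliminaries

Fix a feasible potential $\pi^*$ of the last conservative network of the phase. It depends only on the input, and it is feasible for every conservative network of the phase. The algorithm does not know it.

Put $h:=\varepsilon t/P=\Theta(nr^{-22})$. The *spread* of a finite list of reals is the least $\delta\ge0$ such that at most $h$ entries are farther than $\delta$ from the lower median.

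Consider the moment when $o_p$ is chosen. For a rich vertex $v$, let $\delta(v)$ be the spread of $l_{\pi^*}[u,v]$ over its live edges with $u\in Z'$. Put $\delta_p:=\delta(o_p)$. This is also the spread of $\omega_{\pi^*}$ on $U_p$, and $\delta_p\le4R_p$ by Lemma 3.2(iii). The *scale* of a block is
$$M_B:=\max\Bigl\{\theta_B,\ \max_{p\in B}\delta_p\Bigr\}.$$

### 4.2. A finished period produces short cycles

We first show that the loaded edges are nearly tight for every feasible potential near $\pi^*$.

**Lemma 4.1.** Consider a finished period of a good phase, and a block $B$ to which some alarm was charged. Then $M:=M_B>0$. Moreover, if $\pi$ is feasible at the end of the period and $\|\pi-\pi^*\|_\infty\le M$, then
$$\sum_{p\in B}\sum_{e\in E_p}L(e)\,\hat l(e)\le25\varepsilon W,\qquad\text{where }\ \hat l(e):=\min\Bigl\{1,\frac{l_\pi(e)}{4\lambda_pM}\Bigr\}\ \ (e\in E_p).$$

*Proof.* Take an alarm charged to $B$, with the joint distribution of Definition 2.2. Let $u_g$ and $v_g$ be the random anchor and column of $g$, and draw $u'_g$ uniformly from $N_g(v_g)$. For either sign, the term of $g$ in (2) equals $\sigma\pi(v_g)-b_g(v_g)-\omega_\pi(u_g)$. The definition of $b_g$ gives
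$$l_\pi[u'_g,v_g]\le b_g(v_g)+\omega_\pi(u'_g)-\sigma\pi(v_g).$$
Hence (2) implies
$$\sum_{g\in A}l_\pi[u'_g,v_g]<\sum_{g\in A}\bigl(\omega_\pi(u'_g)-\omega_\pi(u_g)\bigr).\tag{6}$$

For each $p\in B$ there is a constant $c_p$ such that $|\omega_\pi(u)-c_p|\le4\lambda_pM$ for all but at most $h$ anchors, which we call *exceptional*. If $\lambda_p<1$, this follows from Lemma 3.2(iii) and $R_p=\lambda_p\theta_B$. If $\lambda_p=1$, it follows from $\delta_p\le M$ and $\|\pi-\pi^*\|_\infty\le M$.

By (5), the probability that some $u_g$ or $u'_g$ with $g\in A_B$ is exceptional is at most $2hP/t=2\varepsilon$. Call an outcome *regular* if (6) holds and none of these anchors is exceptional. Its probability is at least $1-3\varepsilon$.

By Lemma 3.2(iii) and (4), the bundles of later blocks contribute at most $4\Gamma\lambda_AM/\Lambda=4\varepsilon\lambda_AM$ to the right side of (6). If $M=0$, a regular outcome for $\pi=\pi^*$ would give a negative sum of reduced lengths. Hence $M>0$.

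For an anchor $u$ of $p\in B$, let $w(u)$ be $(\omega_\pi(u)-c_p)/(4\lambda_pM)$ truncated to $[-1,1]$. This vector does not depend on the alarm. For a regular outcome, dividing (6) by $4\lambda_AM$ gives
$$\sum_{g\in A_B}\kappa_g\Bigl(\hat l[u'_g,v_g]-w(u'_g)+w(u_g)\Bigr)\le\varepsilon.$$
For any outcome, the left side is at most $3\kappa$, where $\kappa:=\sum_{g\in A_B}\kappa_g\ge1$. Take expectations. Since $z$ varies by less than $\varepsilon$ within a bundle, we have $\langle a,z\rangle\le\varepsilon\kappa$, where $z$ is its value before (S4). Therefore
$$\sum_{g\in A_B}\kappa_g\sum_ef_g(e)\hat l(e)\le\langle a,w\rangle+10\varepsilon\kappa\le\langle a,w-z\rangle+11\varepsilon\kappa.\tag{7}$$

We now use the standard estimate for gradient descent. Restrict $z$ to the anchors of $B$, where only alarms charged to $B$ change it. Let $z'$ be its value after (S4). Truncation does not increase the distance to $w$, so
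$$\langle a,w-z\rangle\le\frac{\|w-z\|_2^2-\|w-z'\|_2^2}{2\varepsilon t}+\frac{\varepsilon t}2\|a\|_2^2.$$
Different bundles have disjoint sets of anchors, so (5) gives $\|a\|_2^2\le2\kappa/t$. Initially $\|w-z\|_2^2\le2n$.

Sum (7) over the alarms charged to $B$, and multiply by $t^2$. The sum of the numbers $t^2\kappa$ is the load of $B$, which is at most $2W$. By (3),
$$\sum_{p\in B}\sum_{e\in E_p}L(e)\hat l(e)\le nt/\varepsilon+12\varepsilon\cdot2W\le25\varepsilon W.\qquad\square$$

On the other hand, a dense set of edges lying on no short cycle can be loosened.

**Lemma 4.2.** Let $\pi^*$ be feasible in a network, and let $\Delta>0$. There is a feasible $\pi$ with $\|\pi-\pi^*\|_\infty\le\Delta$ and the following property. If $F$ is a set of edges, no two parallel, whose ends satisfy $\rho>2\Delta$, then
$$\sum_{e\in F}\min\Bigl\{1,\frac{l_\pi(e)}{4\Delta}\Bigr\}\ge\frac{|F|^2}{128n^2}.$$

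*Proof.* Let $d^*$ be the distance under $l_{\pi^*}$. For $x\in V$, both
$$\pi_x^+:=\pi^*+\min\{d^*(x,\cdot),\Delta\}\quad\text{and}\quad\pi_x^-:=\pi^*-\min\{d^*(\cdot,x),\Delta\}$$
are feasible. Put $\pi:=\frac12\pi^*+\frac1{4n}\sum_x(\pi_x^++\pi_x^-)$.

Let $F_1$ consist of the edges of $F$ with $l_{\pi^*}>\Delta/4$, and let $F_2:=F\setminus F_1$. Each edge of $F_1$ contributes at least $1/32$. So $F_1$ contributes at least $|F_1|^2/(64n^2)$.

Take an ordered pair of edges $(u,v),(u',v)\in F_2$, possibly equal.

- If $d^*(u,u')\ge\Delta/2$, then $(u',v)$ has reduced length at least $\Delta/4$ under $\pi_u^+$.
- Otherwise $(u,v)$ has reduced length at least $\Delta/2$ under $\pi_{u'}^-$, because $d^*(v,u')>2\Delta-\Delta/4$.

Different ordered pairs give different combinations of an edge and a potential. By the Cauchy–Schwarz inequality there are at least $|F_2|^2/n$ pairs. Hence $\sum_{e\in F_2}l_\pi(e)\ge\Delta|F_2|^2/(16n^2)$. Since $l_\pi\le4\Delta$ on $F_2$, this set contributes at least $|F_2|^2/(64n^2)$. Finally, $|F_1|^2+|F_2|^2\ge|F|^2/2$. □

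**Lemma 4.3.** In a good phase, every execution of (S5) satisfies $\theta'\le M_B$.

*Proof.* The chosen piece $p$ has load at least $W/P$, so Lemma 4.1 applies to its block. Apply Lemma 4.2 to the current network with $\Delta:=\lambda_pM_B/24$.

Let $L_0$ be the total load of the edges of $E_p$ whose ends satisfy $\rho>2\Delta$. Let $F_x$ be the set of those edges with load greater than $x$, so that $L_0=\int_0^2|F_x|\,dx$. On $E_p$ we have $\min\{1,l_\pi/(4\Delta)\}\le24\hat l$. Thus the Cauchy–Schwarz inequality and the two lemmas give
$$\frac{L_0^2}{256n^2}\le\int_0^2\frac{|F_x|^2}{128n^2}\,dx\le24\cdot25\,\varepsilon W.$$
Since $n^2=rW$, the choice of $\varepsilon$ yields $L_0\le W/(4P)$.

The edges with $\tilde\rho>3\rho$ carry load at most $W/(4P)$, by Lemma 3.1. So load at least $W/(2P)$ lies on edges of $E_p$ with $\tilde\rho\le6\Delta$, and there are at least $W/(4P)$ such edges. Hence $\rho_0\le6\Delta=\lambda_pM_B/4$. □

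### 4.3. The number of periods

Put $G:=4+P\log_2\Lambda=\tilde O(r^2)$. We show that each marker accounts for few periods, and then that there are few markers.

**Lemma 4.4.** A good phase has at most $4rP(1+G|\Theta|)$ finished periods, where $\Theta$ is its final set of markers.

*Proof.* Let $\ell(x)$ be $\log_2x$ truncated to $[0,G]$, with $\ell(0)=0$ and $\ell(\infty)=G$. Consider
$$\Psi:=\sum_{(u,v)\in V^2}\Bigl(\mathbf 1[\tilde\rho(u,v)=0]+\sum_{\theta\in\Theta}\ell\bigl(\theta/\tilde\rho(u,v)\bigr)\Bigr).$$
Markers are only raised or inserted, and $\tilde\rho$ never increases. So $\Psi$ never decreases, and it is at most $n^2(1+G|\Theta|)$.

Take a finished period. At least $W/(4P)$ edges of the piece $p$ chosen in (S5) have $\tilde\rho\le\rho_0=\lambda_p\theta'/4$, which is finite by Lemma 4.3. At the start of the period they had $\tilde\rho\ge R_p$. Also $R_p>0$, since the block of radius zero has scale zero and is never charged. There are three cases for each of these edges.

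- If $\theta_B>0$, its term for this marker was at most $\log_2(1/\lambda_p)\le G-2$, by (4). The marker is now at least $\theta'$, so the term is at least $\log_2(1/\lambda_p)+2$.
- If $\theta_B=0<\theta'$, the new marker contributes at least 2.
- If $\theta_B=\theta'=0$, its indicator has changed from 0 to 1.

So each finished period increases $\Psi$ by at least $W/(4P)=n^2/(4rP)$. □

**Lemma 4.5.** The expected number of periods in a phase is $\tilde O(r^{37})$.

*Proof.* Let $\mathcal D$ be the multiset of the numbers $|l_{\pi^*}(e)-l_{\pi^*}(e')|$, over ordered pairs of edges of $E_0$ with a common head or a common tail. It is fixed throughout the phase and has at most $2n^3$ elements.

Put $\gamma:=1/(8rP^2G)$. Call a piece $p$ *typical* if, when $o_p$ was chosen, at least $\gamma n/r$ rich vertices $v$ satisfied $\delta(v)\ge\delta_p$. The vertex $o_p$ is uniform among at least $n/r$ rich vertices, and $\pi^*$ does not depend on the random bits. Hence, conditionally on the past, $p$ is atypical with probability at most $\gamma$.

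Suppose that $p$ is typical and $\delta_p>0$. Take one of those rich vertices $v$. Its list has at least $s/r$ entries, and more than $h$ of them are at distance at least $\delta_p$ from the median. Each such entry differs by at least $\delta_p$ from at least half of the list. By Lemma 3.2(iii), no difference exceeds $4R_p$. Thus $[\delta_p,4R_p]$ contains at least
$$Y:=\frac{\gamma n}r\cdot\frac{hs}{2r}$$
elements of $\mathcal D$.

For a marker $\theta$, let $\theta^+$ be the next larger marker, or $\infty$ if there is none. Call $\theta$ *certified* if $[\theta,\theta^+)$ contains at least $Y$ elements of $\mathcal D$. These intervals are disjoint, so at most $2n^3/Y$ markers are certified.

Suppose that (S5) raises or inserts a marker in a good phase. Then $\theta_B<\theta'\le M_B$ by Lemma 4.3. So some $p'\in B$ satisfies
$$\theta'\le\delta_{p'}\le4R_{p'}\le4R_B.$$
Every marker larger than $\theta_B$ exceeds $4R_B$. Consequently the order of the markers is preserved, and an inserted marker is the smallest one. No other marker has its interval reduced. If $p'$ is typical, then $\theta'$ is certified.

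Let $N$ be the number of periods started, and $N'$ the number of periods having an atypical piece. We have shown that $|\Theta|\le2n^3/Y+N'$ in a good phase. Always $N\le n^4$, and $\mathbb E N'\le\gamma P\,\mathbb E N$. Since a phase is good with probability at least $1-n^{-9}$, Lemma 4.4 gives
$$\mathbb EN\le2+4rP+\frac{8rPG\,n^3}{Y}+4rP^2G\gamma\,\mathbb EN.$$
The last coefficient is $1/2$. Moreover, $rPG=\tilde O(r^5)$ and
$$n^3/Y=O\bigl(r^3n/(\gamma h)\bigr)=\tilde O(r^{3+7+22}).$$
Hence $\mathbb EN=\tilde O(r^{37})$. □

### 4.4. Proof of Theorem 1.1

Correctness was shown in Section 3.4. A phase takes $O(n^4)$ time in any case, so the event that it is not good adds $O(1)$ to its expected time.

In a good phase, every cover has $O(n^2/r)$ explicit edges. They are of four kinds:

- the $O(n^2/r)$ edges left over in Lemma 3.2(i);
- at most $2Kn$ edges added during the phase;
- at most $2W$ retired edges;
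- at most $t$ edges for each bundle and vertex, hence at most $\Gamma tn$ in all.

By Proposition 2.1, each update takes $\tilde O(n^2/r)$ time, apart from the cost of alarms and of a final negative cycle.

A period executes (S3) $O(W/t^2)=O(r^{29})$ times. Each preparation takes $\tilde O(\Gamma^4\varepsilon^{-2}n^2)=\tilde O(r^{38}n^2)$ time. This dominates the cost of building the pieces and the cover, of an alarm or a negative cycle, and of (S5). By Lemma 4.5, all this work takes expected time
$$\tilde O(r^{37+29+38}n^2)=\tilde O(r^{104}n^2)$$
per phase. There are $O(1+kr/n)$ phases, so the expected total time is
$$\tilde O\Bigl(n^2\Bigl(\frac kr+r^{104}+\frac{kr^{105}}n\Bigr)\Bigr).$$
For $r:=\lceil\min\{k,n\}^{1/106}\rceil$, each of the three terms is $O(k/r)$. If $k$ is unknown, we double a guess for it and restart from the current potential. The resulting times form a geometric series. □

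## 5. Conclusion

We have shown that, in dense networks with arbitrary real lengths, a feasible potential can be maintained online for polynomially less than one Dijkstra run per star. In particular, $n$ vertex insertions take expected time $\tilde O(n^{3-1/106})$, where the star-by-star method takes $\Theta(n^3)$. Shortest paths from any source are available at any moment by one further Dijkstra run.

The time bound assumes that the updates do not depend on the random bits. This holds automatically if the source of the updates is told only whether a negative cycle has appeared, since that answer is determined by the input. We have not optimized the exponent or the constants, and the algorithm is not meant to be practical.

Three questions remain. Can the time per star be brought close to the $n$ steps needed to write down a potential? Can the algorithm be made deterministic? Can one Dijkstra run per star also be beaten in sparse networks?

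## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin: *Network Flows* (Prentice Hall, 1993).

[2] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, and M. Probst Gutenberg: Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *Proceedings of STOC* (2024).

[3] E. Cohen: Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, **55** (1997), 441–453.

[4] L.J. Cowen and C.G. Wagner: Compact roundtrip routing in directed networks. *Journal of Algorithms*, **50** (2004), 79–95.

[5] J.T. Fineman: Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. In *Proceedings of STOC* (2024).

[6] A. Frieze and R. Kannan: Quick approximation to matrices and applications. *Combinatorica*, **19** (1999), 175–220.

[7] S. Fujishige: A note on the problem of updating shortest paths. *Networks*, **11** (1981), 317–319.

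[8] B. Haeupler, T. Kavitha, R. Mathew, S. Sen, and R.E. Tarjan: Incremental cycle detection, topological ordering, and strong component maintenance. *ACM Transactions on Algorithms*, **8** (2012), Article 3.

[9] I.M. Hair, G.Z. Li, J. Li, and J. Zhang: Bellman-Ford in almost-linear time. arXiv:2607.19346 (2026).

[10] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak: Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proceedings of STOC* (2015).

[11] S. Khanna and J. Song: An $n^{2+o(1)}$ time algorithm for single-source negative weight shortest paths. arXiv:2602.16638 (2026).

[12] G.Z. Li, J. Li, and J. Zhang: Bellman-Ford in almost-linear time for dense graphs. arXiv:2602.16153 (2026).

[13] N. Megiddo: Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, **30** (1983), 852–865.

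[14] A. Nakayama and T. Anazawa: Dijkstra-based algorithms for the shortest path problem with edges of negative length. *Journal of the Operations Research Society of Japan*, **56** (2013), 137–154.

[15] M. Parnas and D. Ron: Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, **381** (2007), 183–196.

[16] G. Ramalingam, J. Song, L. Joskowicz, and R.E. Miller: Solving systems of difference constraints incrementally. *Algorithmica*, **23** (1999), 261–275.

[17] M. Thorup and U. Zwick: Approximate distance oracles. *Journal of the ACM*, **52** (2005), 1–24.

[18] M. Zinkevich: Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML* (2003).
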